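# Necessary and sufficient conditions for asymptotic normality of a class of generalized *L*-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized *L*-statistics of fixed order $m$, based on i.i.d. observations, are studied for kernels which may have infinite variance. Let $f_k$ be the conditional mean of the symmetrized absolute kernel given $k$ arguments. For bounded scores, under mild local regularity conditions, the suitably centered statistic is asymptotically normal at rate $n^{1/2}$ if $Ef_1^2<\infty$ and $P(f_k>t)=o(t^{-2k/(2k-1)})$ for $2\le k\le m$. For integrable kernels this condition is also necessary, provided that the score satisfies a sign condition. The sign condition holds, for instance, if the kernel is nonnegative and the score has a nonzero limit at 1. For scores dominated by $t^\alpha(1-t)^\beta$, $\alpha,\beta>-1$, a weighted version of the condition, with a logarithmic factor, is sufficient. The critical power of the logarithm cannot in general be lowered.

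*Key words and phrases.* Generalized *L*-statistics, *U*-statistics, asymptotic normality, necessary conditions, heavy tails, Harris inequality.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random elements with common law $F$. Let $h(x_1,\dots,x_m)$ be a real measurable kernel, not necessarily symmetric. Write $H$ for the distribution function of $h(X_1,\dots,X_m)$. Write $H_n$ for the empirical distribution function of the values $h(X_{i_1},\dots,X_{i_m})$ over the $n_{(m)}=n(n-1)\cdots(n-m+1)$ tuples of distinct indices not exceeding $n$. The generalized *L*-statistics (*GL*-statistics) of Serfling (1984) are the statistics $T(H_n)$, where

$$T(G)=\int_0^1G^{-1}(t)J(t)\,dt+\sum_{j=1}^da_jG^{-1}(p_j),\qquad 0<p_j<1. \tag{1.1}$$

Serfling proved asymptotic normality of $n^{1/2}[T(H_n)-T(H)]$ for trimmed scores $J$ (his Theorem 3.1). He proved it for continuous untrimmed scores (his Theorem 3.2) under the condition

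$$\int[H(y)(1-H(y))]^{1/2}\,dy<\infty, \tag{1.2}$$

which is stronger than $Eh^2<\infty$.

Related limit theorems were given by Silverman (1983) and, for unbounded scores, by Helmers and Ruymgaart (1988). Trimmed *U*-statistics were studied further by Gijbels, Janssen and Veraverbeke (1988) and by Borovskikh and Weber (2010). There are also extensions to incomplete designs (Hössjer, 1996) and to dependent data (Fischer, Fried and Wendler, 2016). As far as we know, the existing *GL* theorems all have hypotheses under which the kernel of the approximating *U*-statistic is square integrable, and no necessary tail condition is available for $m\ge2$.

More is known in two special cases. For $m=1$, Stigler (1974) treated bounded scores under a finite variance, centering at the expectation. Mason and Shorack (1992) showed, for suitably regular scores, that finite variance of the influence curve is necessary and sufficient. For *U*-statistics, moments of order $2k/(2k-1)$ of the $k$th Hoeffding projections are sufficient (Koroljuk and Borovskich, 1994, Section 4.2), and Giné and Zinn (1994) found the necessary conditions under the completely degenerate norming.

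Let $f_k$ be the conditional mean of the symmetrization of $|h|$ given $k$ arguments. We study the condition

$$Ef_1^2<\infty,\qquad \lim_{t\to\infty}t^{2k/(2k-1)}P(f_k>t)=0\quad(2\le k\le m). \tag{M}$$

For a symmetric kernel of order two, (M) asks that $E(|h|\mid X_1)$ be square integrable and that $P(|h|>t)=o(t^{-4/3})$. Under the local regularity conditions (D) and (Q) of Section 2, which are implied by Serfling's, we prove three results.

1. For bounded $J$, condition (M) gives asymptotic normality after centering. The centering may be $T(H)$ if $J$ has a logarithmic modulus of continuity near 0 and 1, or if (1.2) holds. Both of Serfling's theorems follow.
2. For integrable $h$ and each bounded $J$ satisfying a sign condition at the endpoints, (M) is necessary.
3. For scores dominated by $t^\alpha(1-t)^\beta$, $\alpha,\beta>-1$, a logarithmic strengthening of (M), applied to a transformed kernel, is sufficient. A square integrable influence curve is not sufficient here, so the Mason–Shorack criterion, with centering $T(H)$, fails for $m=2$.

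The exponents in (M) are those of *U*-statistic theory. What is new is their sufficiency for these nonlinear statistics and their necessity, in weak-type form, for every $m$. Section 2 gives the formulation, Section 3 the theorems and proofs, and Section 4 examples and counterexamples.

## 2. Formulation, differential approximation, and conditions

For a kernel $g$ of order $m$, let $U_ng$ be its average over the $n_{(m)}$ sample tuples. Let $g_m$ be the average of $g$ over permutations of its arguments, and put
$$g_k(x_1,\dots,x_k)=Eg_m(x_1,\dots,x_k,X_{k+1},\dots,X_m).$$
Probabilities, moments and norms of kernels refer to products of $F$. The letter $C$ denotes constants not depending on $n$. Hoeffding's (1948) variance formula gives

$$\operatorname{Var}U_ng\le\frac mn\operatorname{Var}g,\qquad \operatorname{Var}U_ng\le C\sum_{k=1}^mn^{-k}Eg_k^2, \tag{2.1}$$

with $C$ depending only on $m$.

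Put $r_k=2k/(2k-1)$. We say that $g$ *satisfies* (M) if (M) holds for $f=|g|$. For $\gamma\ge0$, we say that $g$ *satisfies* $(\mathrm M_\gamma)$ if, with $f=|g|$,

$$E[f_k\log^\gamma(e+f_k)]^{r_k}<\infty,\qquad1\le k\le m. \tag{$\mathrm M_\gamma$}$$

Both conditions pass to any kernel bounded in absolute value by $C(1+|g|)$. Each of $(\mathrm M_\gamma)$ and $Eg^2<\infty$ implies (M).

The score $J$ is integrable on $(0,1)$. Put $K(t)=\int_0^tJ$ and $\xi_j=H^{-1}(p_j)$. The local conditions are as follows.

**(D)** For Lebesgue-almost every $y$ with $0<H(y)<1$, the function $K$ has derivative $J(H(y))$ at $H(y)$.

**(Q)** $H$ has a finite positive derivative at each $\xi_j$.

Condition (D) holds if $J$ is continuous a.e. $H^{-1}$. It holds for every $J$ if $H^{-1}$ is locally absolutely continuous.

Almost surely $H_n=H$ wherever $H\in\{0,1\}$, and we interpret $J(H(y))$ as zero at such points. Let
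$$\nu=H^{-1}(1/2),\qquad \phi(y)=\int_\nu^yJ(H(z))\,dz,$$
and let $T_1$ denote the integral term of (1.1). In the settings below all integrals converge absolutely, and Fubini's theorem gives $T_1(H_n)-T_1(H)=-\int[K(H_n)-K(H)]\,dy$. Hence, as in Serfling (1984),

$$T_1(H_n)-T_1(H)=U_n\phi(h)-E\phi(h)+\Delta_n, \tag{2.2}$$

where
$$\Delta_n=-\int\rho_n(y)\,dy,\qquad \rho_n=K(H_n)-K(H)-J(H)(H_n-H).$$

Under (Q),

$$H_n^{-1}(p_j)-\xi_j=\frac{p_j-H_n(\xi_j)}{H'(\xi_j)}+o_p(n^{-1/2}). \tag{2.3}$$

This is Lemma 3.5 of Serfling (1984), which extends Ghosh (1971). Indeed, (2.1) gives $n^{1/2}[H_n(\xi_j+xn^{-1/2})-H_n(\xi_j)]\to_p xH'(\xi_j)$. The convergence is locally uniform in $x$ by monotonicity, and (2.3) follows by inversion.

The influence curve is therefore
$$\mathrm{IC}=m(A_1-EA),\qquad A=\phi(h)-\sum_{j=1}^d\frac{a_j\mathbf 1\{h\le\xi_j\}}{H'(\xi_j)}.$$

## 3. Asymptotic normality: sufficiency and necessity

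The conclusion sought is that $\sigma^2=E\,\mathrm{IC}^2$ is finite and

$$n^{1/2}[T(H_n)-b_n]=n^{-1/2}\sum_{i=1}^n\mathrm{IC}(X_i)+o_p(1)\to_dN(0,\sigma^2). \tag{3.1}$$

Normal laws with variance zero are allowed.

**THEOREM 3.1.** *Let $J$ be bounded, let* (D) *and* (Q) *hold, and let $h$ satisfy* (M).

(i) *Then* (3.1) *holds with $b_n=T(H)+E\Delta_n$.*

(ii) *It holds with $b_n=T(H)$ if, in addition, either* (1.2) *holds or there is $\eta>0$ such that*

$$|J(s)-J(t)|\le C\,\big|\log|s-t|\big|^{-1/2} \tag{3.2}$$

*whenever $s,t$ both lie in $(0,\eta)$ or both lie in $(1-\eta,1)$.*

The converse uses the following sign condition.

**(S)** After replacing $J$ by $-J$ if necessary, there are $c,\eta>0$ such that $J\ge c$ on $(1-\eta,1)$ unless $h$ is essentially bounded above, and $J\le-c$ on $(0,\eta)$ unless $h$ is essentially bounded below.

For nonnegative kernels, such as those used to measure spread, (S) holds whenever $J$ has a nonzero limit at 1.

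**THEOREM 3.2.** *Let $J$ be bounded, let $E|h|<\infty$, and let* (Q) *and* (S) *hold. Suppose that, for some constants $b_n$, the sequence $n^{1/2}[T(H_n)-b_n]$ converges in distribution to a law with finite variance. Then $h$ satisfies* (M).

For bounded $J$ satisfying (S), the assumption $E|h|<\infty$ says only that the integral defining $T(H)$ converges absolutely.

**COROLLARY 3.1.** *Let $E|h|<\infty$ and let* (Q) *hold.*

(i) *If $J$ is bounded and satisfies* (D) *and* (S), *then $n^{1/2}[T(H_n)-b_n]$ has a normal limit for some constants $b_n$ if and only if $h$ satisfies* (M). *If $J$ also satisfies* (3.2), *the same equivalence holds with $b_n=T(H)$.*

(ii) *The sequence $n^{1/2}[T(H_n)-T(H)]$ has a normal limit for every Lipschitz $J$ if and only if $h$ satisfies* (M).

Part (i) combines the two theorems. For (ii), note that $J(t)=2t-1$ always satisfies (S).

The next result covers unbounded scores. It also covers scores which vanish at the endpoints and so permit nonintegrable kernels.

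**THEOREM 3.3.** *Let $B(t)=t^\alpha(1-t)^\beta$ on $(0,1)$, where $\alpha,\beta>-1$, and set $B(0)=B(1)=0$. Put $\psi(y)=\int_\nu^yB(H(z))\,dz$. Suppose that $|J|\le CB$ on $(0,1)$, that* (D) *and* (Q) *hold, and that $\psi(h)$ satisfies $(\mathrm M_\gamma)$ for some*
$$\gamma>\max(1/2,\alpha,\beta).$$
*Then $T(H)$ is finite and* (3.1) *holds with $b_n=T(H)$.*

We prove the sufficiency results first, using four lemmas.

**LEMMA 3.1.** *Assume* (D), *and let $S$ be a bounded Borel set. Suppose either that $J$ is bounded, or that $|J|\le CB$ and $H(S)$ lies in a compact subset of $(0,1)$. Then $n^{1/2}E\int_S|\rho_n|\,dy\to0$.*

PROOF. Write $|\rho_n(y)|=\varepsilon_n(y)|H_n(y)-H(y)|$, with $\varepsilon_n(y)=0$ when $H_n(y)=H(y)$. The factors $\varepsilon_n(y)$ are uniformly bounded on $S$. By (D), they tend to zero in probability for almost every $y$. By (2.1) and the Cauchy–Schwarz inequality, $n^{1/2}E|\rho_n(y)|\le[mE\varepsilon_n^2(y)]^{1/2}$. Dominated convergence completes the proof. □

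Let $g$ satisfy $(\mathrm M_\gamma)$, or let it satisfy (M), in which case we put $\gamma=0$. For $n\ge3$ define
$$f=|g|,\qquad\ell_n=(\log n)^{-\gamma},\qquad t_k=\ell_nn^{k-1/2},$$
$$g'=g\,\mathbf 1\{f_{|I|}(x_I)\le t_{|I|}\text{ for all nonempty }I\subset\{1,\dots,m\}\},\qquad f'=|g'|.$$
Truncation by conditional moments over all sets of arguments is familiar from *U*-statistic theory; see, for example, Latała and Zinn (2000).

**LEMMA 3.2.** *With probability tending to one, $g=g'$ at every sample tuple. Moreover, $f'\le m!\,n^m$ and*
$$E|g-g'|=o(\ell_nn^{-1/2}),\qquad E(f'_k)^2=o(\ell_n^2n^{k-1})\quad(2\le k\le m).$$

PROOF. For every $k$ we have $P(f_k>t)=o((t\log^\gamma t)^{-r_k})$. Thus $P(f_k>t_k)=o(n^{-k})$, and a union bound gives the first assertion. The bound on $f'$ follows from $f\le m!f_m$.

Since $r_k>1$ for all $k$, and $r_k<2$ for $k\ge2$, integration of the tail bound gives
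$$E[f_k;f_k>t_k]=o(t_kn^{-k})\quad(k\ge1),\qquad E[f_k^2;f_k\le t_k]=o(t_k^2n^{-k})\quad(k\ge2).$$
It remains to note that $E|g-g'|\le\sum_k\binom mkE[f_k;f_k>t_k]$ and that $f'_k\le f_k\mathbf 1\{f_k\le t_k\}$. □

Let $T_n(g)$ denote $T_1$ evaluated at the empirical distribution function of the sample values of $g$.

**LEMMA 3.3.** *If $J$ is bounded and $g$ satisfies* (M), *then*
$$\limsup_n\,n^{1/2}E|T_n(g)-ET_n(g)|\le C\|J\|_\infty\|f_1\|_2,$$
*where $C$ depends only on $m$.*

PROOF. Sorting is a contraction in $\ell^1$, so $|T_n(g)-T_n(g')|\le\|J\|_\infty U_n|g-g'|$. By Lemma 3.2 we may therefore replace $g$ by $g'$.

Let $\bar f$ be the average of $f'$ over the sample tuples containing $X_1$. Let $\bar f^*$ be the same average after $X_1$ is replaced by an independent copy. By the same contraction property, this replacement changes $T_n(g')$ by at most $\|J\|_\infty(m/n)(\bar f+\bar f^*)$. Among pairs of tuples containing the index 1, a fraction $O(n^{1-k})$ share exactly $k$ indices. Hence
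$$E\bar f^2\le C\sum_{k=1}^mn^{1-k}E(f'_k)^2\le CEf_1^2+o(1).$$
The inequality of Efron and Stein (1981) bounds the variance of a symmetric statistic by $n/2$ times the mean square of such a change. Thus $n\operatorname{Var}T_n(g')\le C\|J\|_\infty^2Ef_1^2+o(1)$. □

For $u>0$, let $s(u)=P(g>u)$ and $s_n(u)=U_n\mathbf 1\{g>u\}$. Define $s'$ and $s_n'$ in the same way from $g'$, so that $s'\le s$ and $s_n'\le s_n$. Put
$$R_n(\tau)=n^{1/2}\int_\tau^\infty\big[s-s'+(\operatorname{Var}s_n')^{1/2}\big]\,du.$$

**LEMMA 3.4.** (i) *Under* (M), $\ \lim_{\tau\to\infty}\limsup_nR_n(\tau)/(\log n)^{1/2}=0$.

(ii) *Under $(\mathrm M_\gamma)$ with $\gamma>1/2$, we have $R_n(\tau)\le C(\log\tau)^{1/2-\gamma}$ uniformly in $2\le\tau\le n$.*

PROOF. The term $s-s'$ contributes at most $n^{1/2}E|g-g'|=o(\ell_n)$.

Let $e^j=\mathbf 1\{f'>2^j\}$, which vanishes for $j>C\log n$, and let $j_0=\lfloor\log_2\tau\rfloor$. By (2.1), the variance term contributes at most

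$$C\sum_{k=1}^mn^{(1-k)/2}\sum_{j\ge j_0}2^j\|e_k^j\|_2. \tag{3.3}$$

The functions $e_k^j$ are nonnegative. Hence, for a finite set $\mathcal S$ of integers, all at least $i$,

$$\sum_{j\in\mathcal S}2^j\|e_k^j\|_2\le|\mathcal S|^{1/2}\Big\|\sum_{j\in\mathcal S}2^je_k^j\Big\|_2\le2|\mathcal S|^{1/2}\big\|(f'\mathbf 1\{f>2^i\})_k\big\|_2. \tag{3.4}$$

By Lemma 3.2, the terms of (3.3) with $k\ge2$ total $o(\ell_n(\log n)^{1/2})$, uniformly in $\tau\ge2$. Put $\epsilon(x)=\|(f\mathbf 1\{f>x\})_1\|_2$, which tends to zero as $x\to\infty$. The term with $k=1$ is at most $C(\log n)^{1/2}\epsilon(\tau/2)$. This proves (i).

For (ii), use
$$\epsilon(x)^2\le zE[f;f>x]+E[f_1^2;f_1>z],\qquad z=x^{1/(2m)}.$$
Since $f\le m!f_m$, we have $E[f;f>x]\le Cx^{-1/(2m-1)}$. Therefore $\epsilon(x)\le C(\log x)^{-\gamma}$ for $x\ge2$. Apply (3.4) separately to the blocks $2^lj_0\le j<2^{l+1}j_0$, $l\ge0$. The term with $k=1$ is then at most $C\sum_l(2^lj_0)^{1/2-\gamma}\le Cj_0^{1/2-\gamma}$. All other terms are $O((\log n)^{1/2-\gamma})$, and $\tau\le n$. □

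PROOF OF THEOREM 3.1. By (2.3) and the projection theorem for *U*-statistics with bounded kernels, it is enough to treat $d=0$.

(i) Let $h^\tau=\max(-\tau,\min(h,\tau))$. Both $h^\tau$ and $h-h^\tau$ are nondecreasing functions of $h$, so

$$T_n(h)=T_n(h^\tau)+T_n(h-h^\tau). \tag{3.5}$$

Up to an additive constant, $T_n(h^\tau)$ equals $U_n\phi(h^\tau)-\int_{-\tau}^\tau\rho_n\,dy$. Lemma 3.1 and the projection theorem give
$$n^{1/2}[T_n(h^\tau)-ET_n(h^\tau)]-mn^{-1/2}\sum_{i=1}^n[\phi(h^\tau)_1(X_i)-E\phi(h^\tau)]\to0\quad\text{in }L^1.$$
By dominated convergence, $\||h-h^\tau|_1\|_2\to0$ as $\tau\to\infty$. Since $\phi$ is Lipschitz, it follows that $\phi(h^\tau)_1\to\phi(h)_1$ in $L^2$. Apply Lemma 3.3 to the last term of (3.5), and let first $n$ and then $\tau$ tend to infinity. This proves (i).

(ii) We show that $n^{1/2}E|\Delta_n|\to0$. By Lemma 3.1 it suffices to prove

$$\lim_{\tau\to\infty}\limsup_n\,n^{1/2}\int_{|y|>\tau}E|\rho_n|\,dy=0. \tag{3.6}$$

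Under (1.2), this follows from (2.1) and $|\rho_n|\le2\|J\|_\infty|H_n-H|$.

Under (3.2), take $\tau$ so large that $H(-\tau)$ and $1-H(\tau)$ are less than $\eta/2$. Distinguishing whether or not $|H_n-H|\le n^{-1/4}$, we obtain, for large $n$ and $|y|>\tau$,
$$|\rho_n|\le C(\log n)^{-1/2}|H_n-H|+Cn^{1/4}(H_n-H)^2.$$
Since $\int H(1-H)\,dy<\infty$, the second term contributes $O(n^{-1/4})$ in (3.6). For the first term use
$$E|s_n-s|\le2(s-s')+(\operatorname{Var}s_n')^{1/2}$$
and apply Lemma 3.4(i) to $g=h$ and to $g=-h$. □

PROOF OF THEOREM 3.3. Put $g=\psi(h)$. Fubini's theorem gives $\int|J||H^{-1}-\nu|\,dt\le CE|g|$, so $T(H)$ is finite. Also $|\phi(h)|\le C|g|$. Hence Theorem 3.1, with constant score and kernel $\phi(h)$, linearizes the *U*-statistic in (2.2). It remains to show that $n^{1/2}\Delta_n\to_p0$.

For fixed $\eta\le1/16$, Lemma 3.1 handles the set where $\eta\le H\le1-\eta$. We treat the set where $0<1-H<\eta$. The lower tail is treated in the same way, with $-g$ and $\alpha$ in place of $g$ and $\beta$.

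Let $q=\max(1/2,\beta)$. For $0<s\le1/2$ and $0\le x\le1$,
$$|K(1-x)-K(1-s)|\le Cs^\beta|x-s|\,(1\vee x/s)^q.$$
For $x\le3/4$ this follows from $|x^{1+\beta}-s^{1+\beta}|\le C|x-s|(x\vee s)^\beta$. For $x>3/4$ the left side is bounded and the right side is bounded away from zero. The linear term of $\rho_n$ obeys the same bound.

Now substitute $u=\psi(y)$, noting that $\{h>y\}=\{g>u\}$ in the range considered. By Lemma 3.2, with probability tending to one,

$$\int_{0<1-H<\eta}|\rho_n|\,dy\le C\int_{u>0,\ 0<s(u)<\eta}|s_n'-s|\,Z^q\,du,\qquad Z=1\vee\frac{s_n'}{s}. \tag{3.7}$$

Let $\Xi_n(\eta)$ be $n^{1/2}$ times the last integral, with $Z^q$ replaced by $Z^{1/2}$. Since $EZ\le2$, the Cauchy–Schwarz inequality gives
$$E|s_n'-s|Z^{1/2}\le\sqrt2\,[s-s'+(\operatorname{Var}s_n')^{1/2}].$$
Split the integral at $u=\eta^{-1/4}$. Below this point use Lemma 3.2 and $\operatorname{Var}s_n'\le m\eta/n$, and above it use Lemma 3.4(ii). This yields

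$$E\,\Xi_n(\eta)\le C(\log(1/\eta))^{1/2-\gamma}\quad\text{uniformly in } n^{-1/2}\le\eta\le1/16. \tag{3.8}$$

We also need bounds on $Z$, similar in purpose to the linear bound of Helmers and Ruymgaart (1988). Let $u_j=\inf\{u>0:s(u)\le2^{-j}\}$. If $2^{-j-1}<s(u)\le2^{-j}$, then $Z(u)\le1\vee2^{j+1}s_n(u_j)$. Chebyshev's inequality gives $P(s_n(u_j)>2^{1-j})\le m2^j/n$. Summing over $2^j\le n^{1/2}$ shows that, with probability tending to one, $Z\le4$ wherever $s\ge n^{-1/2}$.

Next let $j_n=\lceil(m+1)\log_2n\rceil$. Then $P(s_n(u_{j_n})>0)\le1/n$ and $E\sum_{j<j_n}2^{j+1}s_n(u_j)\le2j_n$. Hence $\sup Z=O_p(\log n)$.

Thus $n^{1/2}$ times the right side of (3.7) is, with probability tending to one, at most
$$C\,\Xi_n(\eta)+C(\sup Z)^{q-1/2}\,\Xi_n(n^{-1/2}).$$
By (3.8), the second term is $O_p((\log n)^{q-\gamma})=o_p(1)$. The mean of the first is arbitrarily small for small $\eta$, uniformly in large $n$. □

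We turn to necessity. After Poissonization, the tail part of the statistic is an increasing function of the sample. The Harris inequality then bounds the fluctuations of every *U*-statistic whose nonnegative kernel lies below the tail of $|h|$. Comparing these bounds at sample sizes $n$ and $2n$ gives (M).

Let $N$ be Poisson with mean $n$, independent of the observations. Then $\Pi_n=\{X_1,\dots,X_N\}$, counted with multiplicity, is a Poisson process with intensity $nF$. A function of $\Pi_n$ is *increasing* if adding points cannot decrease it. The Harris–FKG inequality states that two increasing events are nonnegatively correlated, as are two decreasing events (Last and Penrose, 2018, Theorem 20.4). Put
$$\Sigma_n(g)=n^{1/2-m}\sum g(X_{i_1},\dots,X_{i_m}),\qquad v_n(g)=\sum_{k=1}^mn^{1-k}Eg_k^2,$$
where the first sum is over tuples of distinct indices not exceeding $N$.

Call a sequence $Y_n$ *$L^2$-tight* if $\sup_{a>0}\limsup_nE(Y_n^2\wedge a)<\infty$. This property is preserved by sums, by domination in absolute value, and by $o_p(1)$ perturbations. It holds if $Y_n$ is bounded in $L^2$, or if $Y_n$ converges in distribution to a law with finite variance.

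Fix an integrable kernel $f\ge0$. Call $g$ *$(n,\lambda)$-admissible* if it is symmetric, $0\le g\le f_m$, and $g_k\le\lambda n^{k-1/2}$ for $1\le k\le m$.

**LEMMA 3.5.** *Let $Y_n=Y_n(\Pi_n)$ be $L^2$-tight, and suppose that $Y_n-c\Sigma_n(f)$ is increasing for a fixed $c>0$. Then there is $\Gamma<\infty$ such that, for every $\lambda>\Gamma^{1/2}$ and all $n\ge n_0(\lambda)$, every $(n,\lambda)$-admissible $g$ satisfies $v_n(g)\le\Gamma$.*

PROOF. Let $g$ be admissible, and write $\Sigma=\Sigma_n(g)$ and $v=v_n(g)$. The variable
$$Y'=Y_n-c\Sigma=[Y_n-c\Sigma_n(f)]+c\Sigma_n(f_m-g)$$
is increasing, and so is $\Sigma$. Let $z$ be a median of $Y'$. For $x>0$, the Harris–FKG inequality gives
$$P(c\Sigma+z>x)\le2P(c\Sigma+z>x,\ Y'\ge z)\le2P(Y_n>x).$$
In the same way, $P(c\Sigma+z<-x)\le2P(Y_n<-x)$. If $W$ is the difference of two independent copies of $\Sigma$, it follows that

$$E[(cW)^2\wedge a]\le8E(Y_n^2\wedge a),\qquad a>0. \tag{3.9}$$

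We next bound the moments of $\Sigma$. Expand its powers according to the pattern of coincidences among the indices. Since $EN_{(l)}=n^l$, a pattern with $l$ distinct indices carries the factor $n^l$. Centering removes exactly the patterns in which some tuple is disjoint from all the others. In particular,
$$\operatorname{Var}\Sigma=\sum_{k=1}^m\binom mk^2k!\,n^{1-k}Eg_k^2\in[v,Cv].$$

In the fourth central moment, the patterns consisting of two separate overlapping pairs contribute $3(\operatorname{Var}\Sigma)^2$. In each remaining pattern, the four tuples can be ordered so that each one after the first meets the union of its predecessors. Integrate out the new variables of the fourth tuple. If that tuple has $k\ge1$ old indices, this produces a factor $n^{1/2-m}n^{m-k}g_k\le\lambda$. Do the same for the third tuple. The first two tuples then contribute $n^{1-k}Eg_k^2\le v$ for some $k\ge1$. Hence
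$$E(\Sigma-E\Sigma)^4\le C(v^2+\lambda^2v).$$

Suppose first that $v\le\lambda^2$. Then $EW^2\ge2v$ and $EW^4\le C_0\lambda^2v$, where $C_0$ depends only on $m$. Since $x\wedge a\ge x-x^2/a$ for $x\ge0$, we get $E(W^2\wedge C_0\lambda^2)\ge v$. Define
$$\Gamma=8c^{-2}\Big[1+\sup_a\limsup_nE(Y_n^2\wedge a)\Big].$$
Then (3.9), with $a=c^2C_0\lambda^2$, gives $v\le\Gamma$ for $n\ge n_0(\lambda)$, where $n_0$ does not depend on $g$.

Finally, suppose that $v>\lambda^2$ for such an $n$. Multiplying $g$ by a constant less than one gives an admissible kernel with $v=\lambda^2>\Gamma$. This contradicts the case just proved. □

**LEMMA 3.6.** *The conclusion of Lemma 3.5 implies that $f$ satisfies* (M).

PROOF. For fixed $a$ and $\lambda$, the kernel $f_m\wedge a$ is admissible for all large $n$. By monotone convergence, $Ef_1^2\le\Gamma$.

Fix $\lambda>\Gamma^{1/2}$, and let $\mu_n$ be the supremum of $Eg$ over $(n,\lambda)$-admissible kernels $g$. The kernels $f_m\wedge a$ also show that $\mu_n\to Ef$.

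Let $n\ge n_0(\lambda)$ and let $g$ be $(2n,\lambda)$-admissible. The kernel
$$\tilde g=g\,\mathbf 1\{g_{|I|}(x_I)\le\lambda n^{|I|-1/2}\text{ for all nonempty }I\}$$
is $(n,\lambda)$-admissible. Since $Eg_k^2\le\Gamma(2n)^{k-1}$,
$$E(g-\tilde g)\le\sum_{k=1}^m\binom mk\frac{Eg_k^2}{\lambda n^{k-1/2}}\le\frac{3^m\Gamma}{\lambda n^{1/2}}.$$
The same bound therefore holds for $\mu_{2n}-\mu_n$. Summing over $n,2n,4n,\dots$ gives
$$Ef-\mu_n\le\frac{C_1}{\lambda n^{1/2}},\qquad C_1=4\cdot3^m\Gamma.$$

For every $(n,\lambda)$-admissible $g$ we have $E(f-g)=E(f_k-g_k)\ge E(f_k-\lambda n^{k-1/2})^+$. Consequently,
$$P(f_k>2\lambda n^{k-1/2})\le C_1\lambda^{-2}n^{-k},\qquad n\ge n_0(\lambda).$$
The ratio of successive thresholds tends to one, so
$$\limsup_{t\to\infty}t^{r_k}P(f_k>t)\le4C_1\lambda^{r_k-2}.$$
The constant $C_1$ does not depend on $\lambda$, and $r_k<2$ for $k\ge2$. Letting $\lambda\to\infty$ completes the proof. □

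PROOF OF THEOREM 3.2. Replacing $T$ by $-T$ if necessary, take $J$ to have the signs stated in (S). Choose $\tau$ so that $H(-\tau)$ and $1-H(\tau)$ are less than $\eta/2$, and so that each is zero if $h$ is essentially bounded on the corresponding side. Put $f=(|h|-\tau)^+$.

For $0\le s\le\eta$ let
$$K_+(s)=\int_{1-s}^1J,\qquad K_-(s)=-\int_0^sJ,$$
and extend both functions to $[0,\infty)$ with slope $c$. On a side where $h$ is bounded, use the function $cs$ instead. All difference quotients of $K_\pm$ then lie in $[c,C]$.

For a finite configuration $\omega$, let $S_\omega g$ be $n_{(m)}^{-1}$ times the sum of $g$ over the tuples of distinct members of $\omega$. Define
$$V(\omega)=\int_\tau^\infty K_+(S_\omega\mathbf 1\{h>y\})\,dy+\int_{-\infty}^{-\tau}K_-(S_\omega\mathbf 1\{h\le y\})\,dy.$$
For $\omega\subset\omega'$,

$$c(S_{\omega'}f-S_\omega f)\le V(\omega')-V(\omega)\le C(S_{\omega'}f-S_\omega f). \tag{3.10}$$

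Let $\omega_n=\{X_1,\dots,X_n\}$. With probability tending to one, $T_n(h-h^\tau)=V(\omega_n)$. The other term in (3.5) differs from a constant by at most $\|J\|_\infty\int_{-\tau}^\tau|H_n-H|\,dy$, which is $O(n^{-1/2})$ in $L^2$. The quantile terms are asymptotically normal by (2.3). Hence $n^{1/2}[V(\omega_n)-b_n']$ is $L^2$-tight for suitable constants $b_n'$.

We now replace $\omega_n$ by $\Pi_n$. One of these configurations contains the other, so (3.10) gives

$$n^{1/2}|V(\Pi_n)-V(\omega_n)|\le Cn^{1/2}\big|N_{(m)}/n_{(m)}-1\big|\,\hat f_n. \tag{3.11}$$

Here $\hat f_n$ is the average of $f$ over the tuples which lie in the larger configuration but not in the smaller, and $\hat f_n=Ef$ if there are none.

We claim that $\hat f_n\to_pEf$. Given $N$, symmetry shows that each index occurs in a fraction at most $m/\min(n,N,|N-n|)$ of these tuples. This fraction tends to zero in probability. So for each $a$, the conditional variance of the corresponding average of $f\wedge a$ tends to zero in probability. The average of $f-f\wedge a$ has mean $E(f-a)^+$, which is small for large $a$. This proves the claim.

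Since $n^{1/2}(N_{(m)}/n_{(m)}-1)\to_dN(0,m^2)$, the right side of (3.11) is $L^2$-tight. Therefore $Y_n=n^{1/2}[V(\Pi_n)-b_n']$ is $L^2$-tight. By (3.10) and $n_{(m)}\le n^m$, the variable $Y_n-c\Sigma_n(f)$ is increasing. Lemmas 3.5 and 3.6 show that $f$ satisfies (M). So does $h$, because $|h|\le f+\tau$. □

**REMARKS 3.1.**

(i) Serfling's Theorem 3.2 is contained in Theorem 3.1(ii), since (1.2) implies $Eh^2<\infty$. His Theorem 3.1 follows by applying Theorem 3.1(ii) to $h^\tau$. For a trimmed score and large $\tau$, this replacement leaves $T(H)$ and IC unchanged, and leaves $T(H_n)$ unchanged with probability tending to one.

(ii) A growth condition of Chernoff–Savage type,
$$|H^{-1}(t)|\le Ct^{-\alpha-1/2+\varepsilon}(1-t)^{-\beta-1/2+\varepsilon},\qquad 0<\varepsilon<1/2,$$
gives $|\psi(H^{-1}(t))|\le C[t(1-t)]^{-1/2+\varepsilon}$ by summation over dyadic ranges of $t$. Then $\psi(h)$ has a moment of order greater than two and satisfies every $(\mathrm M_\gamma)$. Theorem 3.3 asks for a second moment, with a logarithmic factor, only of $|\psi(h)|_1$.

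## 4. Complements

Throughout this section $d=0$. We begin with two applications and an example concerning (S).

**Inverse distances.** Let $F$ be uniform on the unit cube of $\mathbb R^D$, and let $h(x,x')=|x-x'|^{-a}$ with $0<a<D$. Then $h_1$ is bounded and $P(h>t)\asymp t^{-D/a}$. Let $J$ be Lipschitz with a nonzero limit at 1. By Corollary 3.1, $n^{1/2}[T(H_n)-T(H)]$ has a normal limit exactly when $a<3D/4$. Condition (1.2) covers only $a<D/2$.

**Pairwise slopes.** Let $X=(z,Y)$ with $Y=\theta z+e$, where $z$ has a bounded density and $e$ is independent of $z$ with finite variance. The kernel $h=(Y-Y')/(z-z')$ satisfies $P(|h|>t)=O(1/t)$. For $\alpha=\beta\in(1/4,1)$,
$$|\psi(h)|\le C(1+|h|^{1-\beta}),\qquad|\psi(h)|_1\le C(1+|e|^{1-\beta}),$$
so $\psi(h)$ satisfies every $(\mathrm M_\gamma)$. Theorem 3.3 thus applies to every continuous score with $|J(t)|\le C[t(1-t)]^\beta$ for some $\beta>1/4$. When the tails of $h$ have exact order $1/t$, square integrability of $\psi(h)$ would require $\beta>1/2$.

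**The sign condition.** Condition (S) cannot simply be dropped from Theorem 3.2. Take $J\equiv1$, $F$ uniform on $(0,1)$, and $h(x,x')=x+x'+u(x)u(x')$, where $Eu=0$, $E|u|^{4/3}<\infty$ and $Eu^2=\infty$. By the Marcinkiewicz–Zygmund law, both $(\sum u(X_i))^2$ and $\sum u^2(X_i)$ are $o(n^{3/2})$ almost surely. Hence $U_nh$ is asymptotically normal. But $|h|_1\ge|u|E|u|-2$, so (M) fails.

The next two results show that the logarithmic exponents in Theorems 3.3 and 3.1 cannot in general be lowered. Both constructions proceed in *stages*, indexed by a sufficiently rapidly increasing sequence of large integers $L$. Stage $L$ has sample size $n=2^{4L}$ and *levels* $j=L+1,\dots,2L$. Quantities attached to a level take the values belonging to its stage. The kernel takes the value 0 and increasing positive values $y_j$. We write $y_j^-$ for the value preceding $y_j$.

**PROPOSITION 4.1.** *Let $m=2$ and $J(t)=B(t)=(1-t)^\beta$, where $\beta>-1$ and $\beta\ne0$. For every $0\le\gamma<\max(1/2,\beta)$ there are a law $F$ and a symmetric kernel $h\ge0$ such that $\psi(h)$ satisfies $(\mathrm M_\gamma)$, and hence $\sigma^2<\infty$, but $n^{1/2}[T(H_n)-T(H)]$ is not tight.*

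PROOF. Fix $\gamma'$ with $\gamma<\gamma'<\max(1/2,\beta)$. Put $\kappa=L$ if $\beta>1/2$ and $\kappa=8$ otherwise, and put $w=(nL\kappa)^{-1/2}L^{-\gamma'}$.

Let $F$ be uniform on $(0,1)$, and choose disjoint intervals $I_j\subset(1/2,1)$ of length $1/(n\kappa)$. Let $h=y_j$ when one argument lies in $I_j$ and the other in $(0,2^{-j})$, and let $h=0$ elsewhere. Then $s_j=P(h\ge y_j)$ lies between $2\cdot2^{-j}/(n\kappa)$ and $4\cdot2^{-j}/(n\kappa)$. Determine the values by $y_j-y_j^-=ws_j^{-1-\beta}$.

The increment of $\psi$ at level $j$ is $w/s_j$. If the stages grow fast enough, then $\psi(y_j)\le Cw/s_j$. Let $g=\psi(h)$. Then $g_1\le Cwn\kappa$ on $I_j$, and $g_1\le C\sum_Lwn^{1/2}<\infty$ on $(0,1/2)$. The intervals $I_j$ of stage $L$ therefore contribute at most
$$CL^{2\gamma}w^2nL\kappa=CL^{2(\gamma-\gamma')}$$
to the expectation in $(\mathrm M_\gamma)$ for $k=1$. For $k=2$, stage $L$ contributes at most
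$$CL^{4\gamma/3}w^{4/3}\sum_js_j^{-1/3}\le CL^Cn^{-1/6}.$$
Both bounds are summable over the stages, so $g$ satisfies $(\mathrm M_\gamma)$. By Theorem 3.1, $n^{1/2}(U_ng-Eg)$ is tight.

It remains to examine $\Delta_n$ in (2.2). With $Z_j=U_n\mathbf 1\{h\ge y_j\}/s_j$,
$$(1+\beta)\Delta_n=\sum_{\text{all levels }j}w\,\Phi(Z_j),\qquad\Phi(z)=z^{1+\beta}-1-(1+\beta)(z-1).$$
The function $\Phi$ does not change sign, and $|\Phi(z)|\ge cz^{1+\beta^+}$ for $z\ge2$.

Consider the levels of stage $L$ at sample size $n=2^{4L}$. By Chebyshev's inequality, with probability tending to one each interval $(0,2^{-j})$ contains at least $n2^{-j-1}$ observations. On this event $Z_j\ge\kappa/4$ whenever $I_j$ contains an observation.

The number of occupied intervals $I_j$ is a sum of negatively correlated indicators, with mean at least $L/(2\kappa)\ge1/2$. By the Paley–Zygmund inequality, it is at least $L/(4\kappa)$ with probability bounded away from zero. When both events occur,
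$$n^{1/2}|\Delta_n|\ge cn^{1/2}wL\kappa^{\beta^+}=cL^{1/2-\gamma'}\kappa^{\beta^+-1/2}\to\infty.\qquad\square$$

**PROPOSITION 4.2.** *Let $m=1$ and $0<\gamma<1/2$. There are a kernel with $Eh^2<\infty$ and a bounded score satisfying $|J(s)-J(t)|\le C|\log|s-t||^{-\gamma}$ on $(0,1)$ for which $n^{1/2}[T(H_n)-T(H)]$ is not tight.*

PROOF. Fix $0<\varepsilon<1/2-\gamma$. Let $P(h\ge y_j)=2^{-j}$ and $y_j-y_j^-=L^{-1/2-\varepsilon}2^{j/2}$. Then $Eh^2\le C\sum_LL^{-2\varepsilon}<\infty$. Put $\chi(x)=x(1-|x|)^+$ and $\sigma_j=(2^{-j}/n)^{1/2}$, and define
$$J(t)=1+\sum_jL^{-\gamma}\chi\big((t-1+2^{-j})/\sigma_j\big).$$
The summands have disjoint supports. The increment of the $j$th summand is at most $L^{-\gamma}\min(1,2^{3L}|s-t|)$. Distinguishing whether or not $|s-t|\ge2^{-6L}$ gives the stated modulus of continuity.

At sample size $n=2^{4L}$, take $y\in[y_j^-,y_j)$ with $j$ in stage $L$, and put $\delta=H_n(y)-H(y)$. If $|\delta|\le2^{-j}/4$, then
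$$\rho_n(y)=L^{-\gamma}\sigma_j\int_0^{\delta/\sigma_j}\chi(x)\,dx\ge0.$$
By the binomial Chernoff bound, the complementary event has probability at most $2\exp(-cn^{1/2})$. Also $\delta/\sigma_j$ is asymptotically standard normal, uniformly over these levels. Hence $E\rho_n(y)\ge cL^{-\gamma}\sigma_j$, and stage $L$ contributes at least $cL^{1/2-\varepsilon-\gamma}$ to $n^{1/2}\int E\rho_n\,dy$.

By (2.1), the contribution of the earlier stages is bounded in absolute value by a constant depending only on those stages. The later stages contribute $O(1)$, because $E|\rho_n|\le C(1-H)$ and the stages grow rapidly. Thus $n^{1/2}E\Delta_n$ is unbounded, and Theorem 3.1(i) gives the assertion. □

Only the norming $n^{1/2}$ has been considered here. We have not obtained a necessary and sufficient condition for an individual score which is unbounded or which violates (S).
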